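# Sample eigenvalues characterize normality only when the population eigenvalues are equal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a spiked covariance model with high dimension and low sample size (HDLSS), the limit law of the sample eigenvalues depends on the distribution of the principal component scores. Existing inference procedures use the Wishart law that arises from Gaussian scores. We ask whether only Gaussian data produce that law. For every covariance matrix with two different positive eigenvalues, we construct explicit symmetric non-Gaussian distributions whose independent samples have exactly the Wishart joint law of eigenvalues, for every sample size. Already in the plane there is an infinite-dimensional family of such distributions. If instead the positive population eigenvalues are all equal, the eigenvalue law at one sample size forces normality up to sign. Hence the HDLSS limit law characterizes Gaussian scores precisely when the spikes are asymptotically equal. We also show that the ambiguity disappears if the scores are independent and symmetric, or if the data are centered at the sample mean.

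*Key words and phrases.* Principal Component Analysis, spiked covariance model, Wishart distribution, characterization of normality, isospectral distributions, HDLSS.

## 1 Introduction

Most exact procedures for the eigenvalues of a covariance matrix assume Gaussian data, but use this assumption only through the Wishart eigenvalue law of James (1960). It is therefore natural to ask whether assuming that law is really weaker than assuming normality.

To be specific, let $X=[X_1,\dots,X_n]$ be a $d\times n$ matrix whose columns are independent copies of a random vector $\xi$. Write $W_n(\xi)=XX^\top$, and let $\widehat\tau_1\ge\widehat\tau_2\ge\cdots$ be the eigenvalues of $S=n^{-1}W_n(\xi)$. Bolivar-Cime and Perez-Abreu (2014) consider mean zero data with covariance matrix

$$\Sigma=O\Lambda O^\top,\qquad \Lambda=\operatorname{diag}(\tau_1,\dots,\tau_p,\sigma,\dots,\sigma),\tag{1.1}$$

where $O$ is orthogonal, $\tau_1\ge\dots\ge\tau_p>\sigma>0$ and, for some $\alpha>1$,

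$$\tau_i/d^\alpha\longrightarrow c_i>0\qquad\text{as } d\to\infty.\tag{1.2}$$

They impose two conditions on the score matrix $Z=\Lambda^{-1/2}O^\top X$:

(a) Its entries have fourth moments bounded uniformly in $d$.

(b) Its first $p$ rows converge in distribution to a matrix that has rank $p$ almost surely.

The columns of the limit in (b) are independent copies of a vector $y\in\mathbb R^p$, which we call the *limiting score vector*. Its coordinates may be dependent. Their Theorem 2.1 gives, for fixed $n>p$ and $\mathcal C_p=\operatorname{diag}(c_1,\dots,c_p)$,

$$nd^{-\alpha}(\widehat\tau_1,\dots,\widehat\tau_p)\xrightarrow{w}\text{the ordered eigenvalues of }W_n(\mathcal C_p^{1/2}y).\tag{1.3}$$

They derive tests and confidence intervals when the data are Gaussian and $c_1=\dots=c_p$. We study the converse of (1.3): if the limit is the one obtained from Gaussian data, must $y$ be Gaussian?

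Call two random vectors, or their laws, *isospectral* if the ordered eigenvalues of their matrices $W_n$ have the same joint law for each $n\ge1$. Signs cannot be recovered, because $\xi$ enters only through $\xi\xi^\top$. Accordingly, call $\xi$ *Gaussian up to sign* if $\varepsilon\xi$ is Gaussian, where $\varepsilon$ is an independent symmetric sign. Call two laws *congruent* if an orthogonal map takes one to the other. Our main result, which follows from Theorems 2.2 and 3.1, is the following.

**Theorem 1.1.** *Let $\Sigma\neq0$ be any nonnegative definite $d\times d$ matrix. All vectors isospectral to $N_d(0,\Sigma)$ are Gaussian up to sign if and only if the positive eigenvalues of $\Sigma$ are all equal.*

It is well known that non-Gaussian data can imitate Gaussian eigenvalues asymptotically. For fixed $d$ and simple population eigenvalues, the limiting fluctuations involve only certain fourth cumulants (Waternaux, 1976). For $d$ proportional to $n$ and independent entries, local statistics obey the four moment theorem of Tao and Vu (2012). The only exact examples with independent observations that we know of are Gaussian up to sign, such as the skew-normal vectors; see Genton et al. (2001) and Wang et al. (2004). The examples given here are exact for all $n$ and are not of this type.

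In the other direction, normality has been characterized by the isotropy of the whole sample (Letac, 1981) and by the chi-square law of the univariate sample variance (Ruben, 1975; Bondesson, 1977). The closest question we know is Vershik's, which asks whether the spectra of random distance matrices determine a metric measure space; see Vershik (2023). That question involves the spectra of nested samples, whereas we consider one sample at a time, and we do not address it.

The paper is arranged as follows. Section 2 constructs the non-Gaussian distributions. Section 3 gives three situations in which sample eigenvalues do characterize normality. Section 4 applies these results to the model (1.1).

## 2 Non-Gaussian data with Wishart sample eigenvalues

We first work in the plane and then pass to arbitrary dimension. Throughout, $\varphi$ is the standard normal density.

### 2.1 Data dimension d = 2

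Fix $\tau>1$ and $0\le\beta\le\sqrt{\tau-1}$. Put $\kappa=1+\beta^2$ and $\mu=(1-\kappa/\tau)^{1/2}\in[0,1)$. For $x\ge1$ define

$$h(x)=\left(\frac{x^2+\beta^2}{\tau(x^2-\mu^2)}\right)^{1/2}=\left(\tau-(\tau-1)\frac{\kappa}{x^2+\beta^2}\right)^{-1/2}.\tag{2.1}$$

Then $h(1)=1$ and

$$\log\big(\sqrt\tau\,h(x)\big)=\int_0^\infty e^{-xs}\,\frac{\cosh\mu s-\cos\beta s}{s}\,ds,$$

because both sides have the same derivative and vanish at infinity. The integrand is nonnegative. Let $P\ge0$ be the compound Poisson variable with Lévy density $e^{-s}(\cosh\mu s-\cos\beta s)/s$. It satisfies

$$E e^{-(x-1)P}=h(x),\qquad x\ge1.\tag{2.2}$$

**Theorem 2.1.** *The function*

$$f(y_1,y_2)=E\left[\varphi\Big(y_1-\frac{P}{y_1}\Big)\,\varphi\Big(y_2-\frac{\beta P}{y_1}\Big)\right],\qquad y_1\ne0,\tag{2.3}$$

*is an even probability density. Let $\zeta$ have this density, and rotate it to*

$$\eta=(U,V)^\top=\kappa^{-1/2}(\zeta_1+\beta\zeta_2,\ \zeta_2-\beta\zeta_1)^\top.$$

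*Then $\eta$ is isospectral to $N_2(0,\operatorname{diag}(\tau,1))$. Its moments of order at most four are those of this Gaussian law, with the single exception*

$$E(U^3V)=\beta(\tau-1).\tag{2.4}$$

*In particular, $\eta$ is not Gaussian up to sign when $\beta>0$.*

The proof uses two lemmas. For a measure $\nu$ on $\mathbb R^2$ and a nonnegative definite matrix $A$, write

$$\psi_\nu(A)=\int e^{-y^\top Ay/2}\,\nu(dy),\qquad B=(I+A)^{-1}.$$

If $\nu$ has density $F(y)\varphi(y_1)\varphi(y_2)$, then

$$\psi_\nu(A)=(\det B)^{1/2}\,EF(G),\qquad G\sim N_2(0,B).\tag{2.5}$$

For $\nu_0=N_2(0,\operatorname{diag}(\tau,1))$, the rank one determinant formula gives

$$\psi_{\nu_0}(A)=(\det B)^{1/2}\big(\tau-(\tau-1)B_{11}\big)^{-1/2}.\tag{2.6}$$

The first lemma allows us to rotate each level set of $B\mapsto B_{11}$ by its own angle.

**Lemma 2.1.** *Let $\mathcal U\subset\{B:0<B<I\}$ be nonempty, open and invariant under orthogonal conjugation. Let $\nu$ be a nonnegative measure such that*

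$$\psi_\nu(A)=(\det B)^{1/2}\big(\tau-(\tau-1)R(B)\big)^{-1/2},\qquad B\in\mathcal U.\tag{2.7}$$

*Suppose that for every real $r$ there is a unit vector $u_r$ such that, for $B\in\mathcal U$,*

$$R(B)\le r\iff u_r^\top Bu_r\le r.\tag{2.8}$$

*Then $\nu$ is a probability law isospectral to $\nu_0$.*

**Proof.** Let $H$ be a Haar distributed orthogonal matrix. The vector $H^\top u_r$ is uniform on the circle. By (2.8), for $B\in\mathcal U$ and all $r$,

$$\Pr\{R(HBH^\top)\le r\}=\Pr\{(HBH^\top)_{11}\le r\}.$$

Thus $\psi_\nu(HAH^\top)$ and $\psi_{\nu_0}(HAH^\top)$ have the same law, and hence the same $n$th moment.

The first of these moments is the Laplace transform at $A/2$ of the image of $\nu^{\otimes n}\otimes\mathrm{Haar}$ under the map $(X,H)\mapsto H^\top XX^\top H$. The second is the corresponding transform for $\nu_0$. The two transforms are finite and equal on an open set of symmetric matrices, so the image measures coincide. Taking $n=1$ shows that $\nu$ has mass one. Since conjugation by $H$ preserves eigenvalues, the lemma follows. □

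**Lemma 2.2.** *Let $G\sim N_2(0,B)$ with $0<B\le I$, and put $v=\det B/B_{11}\in(0,1]$. For $s\ge0$ and complex $b$ with $|b|^2<\kappa$,*

$$E\exp\left(-\frac{\kappa s^2}{2G_1^2}+sb\frac{G_2}{G_1}\right)=e^{-s\,x_B(b)},\qquad x_B(b)=\left(\frac{\kappa-vb^2}{B_{11}}\right)^{1/2}-b\frac{B_{12}}{B_{11}}.$$

*For real $b$, the number $x_B(b)$ is the larger root $z$ of $(z,b)B(z,b)^\top=\kappa$.*

**Proof.** Let $b$ be real. Given $G_1$, the ratio $G_2/G_1$ is normal with mean $B_{12}/B_{11}$ and variance $v/G_1^2$. The expectation therefore equals

$$e^{sbB_{12}/B_{11}}\,E\exp\big\{-s^2(\kappa-vb^2)/(2G_1^2)\big\}.$$

Now use the classical formula $Ee^{-a^2/(2N^2)}=e^{-a}$ for $a\ge0$ and $N\sim N(0,1)$. Both sides of the resulting identity are holomorphic in $|b|^2<\kappa$, which gives the complex case. The last assertion follows by completing the square. □

**Proof of Theorem 2.1.** We have

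$$\varphi\Big(y_1-\frac s{y_1}\Big)\varphi\Big(y_2-\frac{\beta s}{y_1}\Big)=\varphi(y_1)\varphi(y_2)\exp\left(s-\frac{\kappa s^2}{2y_1^2}+s\beta\frac{y_2}{y_1}\right).$$

Let $0<B<I$, and put $x=x_B(\beta)$ and $Q_B(z)=(z,\beta)B(z,\beta)^\top$. Since $Q_B(1)<\kappa$, the point $1$ lies between the two roots of $Q_B=\kappa$. In particular $x>1$. By (2.5), Lemma 2.2 and (2.2), the measure $\nu(dy)=f(y)\,dy$ satisfies

$$\psi_\nu(A)=(\det B)^{1/2}Ee^{-(x-1)P}=(\det B)^{1/2}h(x).$$

By (2.1), this is (2.7) with $R(B)=\kappa/(x^2+\beta^2)\in(0,1)$.

For $0<r\le1$, let $z_r=(\kappa/r-\beta^2)^{1/2}\ge1$, and define the unit vector $u_r=(r/\kappa)^{1/2}(z_r,\beta)^\top$. Then

$$R(B)\le r\iff x\ge z_r\iff Q_B(z_r)\le\kappa\iff u_r^\top Bu_r\le r.\tag{2.9}$$

For the other values of $r$, (2.8) holds with any unit vector. Lemma 2.1 shows that $f$ is a probability density and that $\zeta$, and hence $\eta$, is isospectral to $\nu_0$.

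It remains to compute the moments. They are all finite, since the case $n=1$ shows that $\|\eta\|$ is distributed as the norm of a Gaussian vector. Those of odd order vanish because $f$ is even.

The polar angle of $u_r$ is $\vartheta(r)=\arcsin(\beta\sqrt{r/\kappa})$, and $\vartheta'(1)=\beta/2$. The rotation defining $\eta$ takes $u_1$ to the first coordinate vector. Since $Q_B(x)=\kappa$, the transform $\psi_\eta$ of the law of $\eta$ has the form (2.7), where now

$$R=B_{11}+B_{12}\sin2\omega+(B_{22}-B_{11})\sin^2\omega,\qquad \omega=\vartheta(R)-\vartheta(1).$$

Let $A\to0$ through positive definite matrices, so that $B=I-A+O(\|A\|^2)$. We obtain successively $\omega=O(\|A\|)$, then $\omega=-\beta A_{11}/2+O(\|A\|^2)$, and then

$$R=B_{11}+\beta A_{11}A_{12}+O(\|A\|^3).$$

Consequently

$$\psi_\eta(A)-\psi_{\nu_0}(A)=\tfrac12\beta(\tau-1)A_{11}A_{12}+O(\|A\|^3).$$

Compare this with the expansion

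$$\psi_\eta(A)=1-\tfrac12E(\eta^\top A\eta)+\tfrac18E[(\eta^\top A\eta)^2]+O(\|A\|^3).$$

The coefficient of $A_{11}A_{12}$ is $E(U^3V)/2$, which gives (2.4). The other coefficients show that the remaining second and fourth moments are Gaussian. □

**Remark 2.1.** Two classical ideas enter the construction. The density $\varphi(y-s/y)$ is a Cauchy–Schlömilch transform; see Baker (2008). Also, every $\psi_\nu$ solves a wave equation in $(A_{11},A_{12},A_{22})$, and (2.8) is modelled on the solutions of Smirnov and Sobolev (1932), which are constant on each member of a family of characteristic planes. The main issue is to choose the planes so that $\nu$ is nonnegative.

### 2.2 Arbitrary data dimension

**Theorem 2.2.** *Let $\Sigma=O\operatorname{diag}(\lambda_1,\dots,\lambda_d)O^\top$ be nonnegative definite, with $O$ orthogonal and the eigenvalues listed in any order such that $\lambda_1>\lambda_2>0$. Take $\eta$ from Theorem 2.1 with $\tau=\lambda_1/\lambda_2$ and $0<\beta\le\sqrt{\tau-1}$. Let $N_3,\dots,N_d$ be independent standard normal variables, independent of $\eta$. Then*

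$$\xi=O\big(\sqrt{\lambda_2}\,U,\ \sqrt{\lambda_2}\,V,\ \sqrt{\lambda_3}\,N_3,\dots,\sqrt{\lambda_d}\,N_d\big)^\top$$

*is symmetric, has covariance matrix $\Sigma$, is isospectral to $N_d(0,\Sigma)$ and is not Gaussian. Different values of $\beta$ give noncongruent laws.*

**Proof.** Write the dual matrix as $X^\top X=\lambda_2Y^\top Y+M$. Here the $2\times n$ matrix $Y$ has independent columns distributed as $\eta$, and $M$ is the contribution of the last $d-2$ coordinates. The matrix $M$ is independent of $Y$, and its law is invariant under conjugation by $n\times n$ orthogonal matrices.

Hence the conditional law of the eigenvalues of $X^\top X$ given $Y$ depends only on the eigenvalues of $Y^\top Y$. These are determined by the eigenvalues of $YY^\top=W_n(\eta)$. By Theorem 2.1, we may therefore replace $\eta$ by a $N_2(0,\operatorname{diag}(\tau,1))$ vector without changing the eigenvalue law.

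By (2.4), the fourth cumulant tensor of $\xi$ has Euclidean norm $2\beta\lambda_2(\lambda_1-\lambda_2)$. This number is invariant under congruence, positive, and strictly increasing in $\beta$. □

**Remark 2.2.** If $\Sigma$ is positive definite, there are also examples with positive real analytic densities. Apply Theorem 2.2 to $\Sigma-\delta I$ for a small $\delta>0$, and add independent $N_d(0,\delta I)$ noise. Given $X$, the law of the singular values of the noisy data matrix depends only on the singular values of $X$, so the result is isospectral to $N_d(0,\Sigma)$. The noise leaves the fourth cumulants unchanged.

### 2.3 An infinite-dimensional family

The argument in (2.9) uses the straight line $z\mapsto(z,\beta)$. We now show that this line can be bent in infinitely many independent ways. Fix $0<\beta<\sqrt{\tau-1}$, so that $\mu>0$, and put $r_1=\min(\beta,\mu)/2$ and $r_2=2+\beta$. Let $\mathcal A_\delta$ be the set of functions

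$$a(z)=\sum_{j\ge1}a_jz^{-j},\qquad a_j\ge0,\qquad\sum_{j\ge1}a_j(2/r_1)^j\le\delta.$$

**Theorem 2.3.** *For some $\delta>0$ there are pairwise noncongruent laws on $\mathbb R^2$, indexed by $a\in\mathcal A_\delta$, which have positive even densities and are all isospectral to $N_2(0,\operatorname{diag}(\tau,1))$.*

**Proof.** For $g$ holomorphic at infinity, let $g^\vee(s)=(2\pi i)^{-1}\oint g(z)e^{sz}dz$, the integral being over a large circle. Termwise integration gives

$$g(x)=g(\infty)+\int_0^\infty e^{-xs}g^\vee(s)\,ds\tag{2.10}$$

whenever $g$ is holomorphic in $|z|>r$ and $x>r$.

Let $\mathcal P$ be the class of such $g$ with $g(\infty)\ge0$ and $g^\vee\ge0$ on $(0,\infty)$. It contains $\mathcal A_\delta$. By (2.10), it is closed under products, exponentiation and $g\mapsto-g'$.

If $\Phi(z)=z+O(1)$ is holomorphic for large $|z|$, then substitution and integration by parts give a form of Lagrange's inversion formula:

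$$-\frac1{2\pi i s}\oint g'(z)e^{s\Phi(z)}dz=(g\circ\Phi^{-1})^\vee(s).\tag{2.11}$$

Below, $M$ denotes constants that are uniform in small $\delta$ and $a\in\mathcal A_\delta$. On $|z|\ge r_1$ we have $|a|\le\delta$ and $|a'|\le M\delta$. Put

$$b=\beta+a,\qquad q(z)=z^2+b(z)^2,\qquad h_a=\Big(\tau-(\tau-1)\frac\kappa q\Big)^{-1/2}=\Big(\frac{q}{\tau(q-\beta^2-\mu^2)}\Big)^{1/2}.$$

By Rouché's theorem, for small $\delta$ each of $q$ and $q-\beta^2-\mu^2$ has exactly two zeros in $|z|\ge r_1$. They are simple and tend uniformly to $\pm i\beta$ and $\pm\mu$, respectively, as $\delta\to0$. The last two are real by symmetry. Thus the branch of $h_a$ with $h_a(\infty)=\tau^{-1/2}$ is holomorphic and bounded by $M$ on $|z|\ge r_2$.

For $s>0$ and $t\in\mathbb R$, define the real-valued functions

$$k(s,t)=-\frac1{2\pi is}\oint_{|z|=r_2}h_a'(z)e^{s(z+tb(z))}dz=\frac1{2\pi i}\oint_{|z|=r_2}h_a(z)(1+ta'(z))e^{s(z+tb(z))}dz$$

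and

$$F(y)=\tau^{-1/2}+\int_0^\infty e^{-\kappa s^2/(2y_1^2)}\,k(s,y_2/y_1)\,ds.$$

The function $F$ is even. The required density will be $F(y)\varphi(y_1)\varphi(y_2)$.

*Step 1: positivity.* We treat three ranges of $t$. For $t<0$ and $\delta\le\beta/2$, the second expression for $k$ gives

$$|k(s,t)|\le M(1+\delta|t|)e^{s(r_2-\beta|t|/2)}.$$

We may therefore fix $t_0>0$ such that, for all small $\delta$,

$$\int_0^\infty|k(s,t)|\,ds\le\tfrac12\tau^{-1/2}\qquad\text{for } t\le-t_0.\tag{2.12}$$

Next let $-t_0\le t\le0$. Put $\Phi(z)=z+ta(z)$ and $g=\log(\sqrt\tau\,h_a)$, and consider

$$J(s)=-\frac1{2\pi i}\oint_{|z|=r_2}g'(z)e^{s\Phi(z)}dz,\qquad g'=\frac12\Big(\frac{q'}q-\frac{q'}{q-\beta^2-\mu^2}\Big).$$

Shrink the contour to $|z|=r_1\le\mu/2$. The pole $z_+$ near $\mu$ contributes $\frac12e^{s\Phi(z_+)}$. For small $\delta$ we have $\Phi(z_+)\ge3\mu/4$, while $\operatorname{Re}\Phi\le2\mu/3$ on the new contour and at the other three poles. Hence

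$$J(s)\ge\tfrac12e^{3\mu s/4}-Me^{2\mu s/3},$$

which is positive beyond some $s_0$ independent of $\delta$, $a$ and $t$.

Since $g'=O(z^{-3})$ at infinity, $J(0)=J'(0)=0$. As $\delta\to0$, the entire function $J$ tends to $\cosh\mu s-\cos\beta s$ on compact subsets of $\mathbb C$, uniformly in $a$ and $t$. So $J(s)/s^2$ tends uniformly on $[0,s_0]$ to a strictly positive continuous function.

Thus $J>0$ on $(0,\infty)$ for small $\delta$. By (2.11), $g\circ\Phi^{-1}\in\mathcal P$, and exponentiation gives $h_a\circ\Phi^{-1}\in\mathcal P$. Applying (2.11) again,

$$k(s,t)=e^{\beta st}(h_a\circ\Phi^{-1})^\vee(s)\ge0.$$

Finally, the case $t=0$ shows that $h_a\in\mathcal P$. For $t>0$ it follows that

$$s\,k(s,t)=e^{\beta st}\sum_{m\ge0}\frac{(st)^m}{m!}(-h_a'a^m)^\vee(s)\ge0.$$

Together with (2.12), these inequalities give $F\ge\frac12\tau^{-1/2}$. We now fix $\delta$, requiring also that $(\beta+\delta)^2<\kappa$.

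*Step 2: the transform.* Let $\mathcal U=\{B:\gamma I<B<2\gamma I\}$ with $\gamma>0$ small. Take $B\in\mathcal U$ and $G\sim N_2(0,B)$. By Step 1, the integral in $s$ of the negative part of $k(s,t)$ is bounded uniformly in $t$. We may thus interchange expectation and integration in $s$. For each fixed $s$, Lemma 2.2 applies under the contour integral. By (2.11),

$$EF(G)=\tau^{-1/2}+\int_0^\infty e^{-sx_B(\beta)}(h_a\circ\Psi^{-1})^\vee(s)\,ds,\qquad\Psi(z)=z-x_B(b(z))+x_B(\beta).$$

We have $B_{11}>\gamma$, $v<2\gamma$ and $|B_{12}|<B_{11}$. Hence $\Psi(z)-z$ is bounded on $|z|\ge r_2$, uniformly in $B$ and small $\gamma$. It follows that $h_a\circ\Psi^{-1}$ is holomorphic outside a fixed disc. Moreover $x_B(\beta)\to\infty$ uniformly as $\gamma\to0$. For small $\gamma$, (2.10) therefore gives

$$EF(G)=h_a(x),\qquad x=\Psi^{-1}(x_B(\beta)).$$

The number $x$ is real, tends uniformly to infinity as $\gamma\to0$, and satisfies $x=x_B(b(x))$. Thus $Q_B(x)=\kappa$, where now $Q_B(z)=(z,b(z))B(z,b(z))^\top$. We obtain (2.7) with

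$$R(B)=\kappa/q(x)=Q_B(x)/q(x)\in(\gamma,2\gamma).$$

Both $q$ and $Q_B$ are strictly increasing on a half-line $[z_0,\infty)$ that does not depend on $\gamma$ or $B$. Take $\gamma$ so small that $x>z_0$ and $2\gamma<\kappa/q(z_0)$. For $\gamma<r<2\gamma$, define $z_r>z_0$ by $q(z_r)=\kappa/r$, and put

$$u_r=(r/\kappa)^{1/2}(z_r,b(z_r))^\top.$$

The equivalences (2.9) hold again, and (2.8) is trivial for the other values of $r$. By Lemma 2.1, we have constructed a probability law isospectral to $\nu_0$.

*Step 3: noncongruence.* Near $B=rI$, the set $\{R\le r\}$ is a half-space with normal $u_ru_r^\top$. Since $\gamma$ can be any small number, the law determines $\pm u_r$ for all small $r$.

Suppose an orthogonal matrix $H$ takes the law indexed by $a$ to that indexed by $\widetilde a$. Then $Hu_r=\pm\widetilde u_r$. Both $u_r$ and $\widetilde u_r$ tend to $(1,0)^\top$ as $r\to0$, so $H$ is diagonal. Both have positive coordinates, so $H=\pm I$ and $u_r=\widetilde u_r$. The points $(\kappa/r)^{1/2}u_r$ trace the graph of $b$ near infinity. Hence $a=\widetilde a$. □

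## 3 Characterization of normality by sample eigenvalues

### 3.1 Equal population eigenvalues

When the population eigenvalues are equal, one sample size is enough to characterize normality. In the full rank case, only the trace and the determinant are needed.

**Theorem 3.1.** *Let $c>0$ and $n>p\ge1$.*

(i) *Let $\xi\in\mathbb R^p$ satisfy $\operatorname{tr}W_n(\xi)\sim c\chi^2_{np}$, and let $G\sim N_p(0,cI)$. Then*

$$E[(\det W_n(\xi))^{-1/2}]\ge E[(\det W_n(G))^{-1/2}],$$

*with equality if and only if $\varepsilon\xi\sim N_p(0,cI)$.*

(ii) *Let $\Sigma$ be $c$ times an orthogonal projection of rank $p$ in $\mathbb R^d$. If, for this one $n$, the eigenvalues of $W_n(\xi)$ have the same law as under $N_d(0,\Sigma)$, then $\xi$ is Gaussian up to sign.*

**Proof.** (i) Taking the $n$th root of the Laplace transform of the trace gives $\|\xi\|^2\sim c\chi_p^2$. Hence an independent uniform rotation of $\xi$ is distributed as $G$. Put

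$$m(x)=Ee^{-(x^\top\xi)^2/2},\qquad m_0(x)=(1+c\|x\|^2)^{-1/2}.$$

Then $m_0$ is the average of $m$ over each sphere centered at the origin. The Gaussian integral, Tonelli's theorem and Jensen's inequality on each sphere give

$$(2\pi)^{p/2}E[(\det W_n(\xi))^{-1/2}]=\int_{\mathbb R^p}m^n\ge\int_{\mathbb R^p}m_0^n=(2\pi)^{p/2}E[(\det W_n(G))^{-1/2}].$$

The right side is finite because $n>p$. Since $n\ge2$ and $m$ is continuous, equality holds if and only if $m=m_0$. This says that $(u^\top\xi)^2\sim c\chi_1^2$ for every unit vector $u$, or equivalently that $\varepsilon\xi\sim N_p(0,cI)$.

(ii) If the support of $\xi$ contained $p+1$ linearly independent points, $W_n(\xi)$ would have rank greater than $p$ with positive probability. So $\xi$ lies almost surely in a fixed $p$-dimensional subspace. The equality case of (i) applies in that subspace. □

### 3.2 Independent scores and centered data

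The examples of Section 2 have dependent scores, and their sample covariance matrix is centered at the population mean. The next two results show that both features matter.

**Proposition 3.1.** *Suppose that the coordinates of $\xi\in\mathbb R^d$ in some orthonormal basis are independent and symmetric. If, for one $n\ge d$, the eigenvalues of $W_n(\xi)$ have the same law as under $N_d(0,\Sigma)$, then $\xi$ is Gaussian.*

**Proof.** For $s>0$, put $L(s)=Ee^{-s\|\xi\|^2/2}$ and $M_s=E[\xi\xi^\top e^{-s\|\xi\|^2/2}]/L(s)$. Let $e_k$ denote the $k$th elementary symmetric function of the eigenvalues. The Cauchy–Binet formula, applied under the exponentially tilted law, gives

$$E\big[e_k(W_n)e^{-s\operatorname{tr}W_n/2}\big]=\frac{n!}{(n-k)!}L(s)^ne_k(M_s),\qquad0\le k\le d.$$

Hence $M_s$ has the same eigenvalues as in the Gaussian case. These are $\lambda_j/(1+s\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $\Sigma$.

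In the given basis, $M_s$ is diagonal with entries $-2L_i'(s)/L_i(s)$, where $L_i(s)=Ee^{-s\xi_i^2/2}$. The curves $s\mapsto\lambda/(1+s\lambda)$ for different $\lambda$ do not meet, so by continuity each entry follows one of them. Integration gives $L_i(s)=(1+s\lambda_j)^{-1/2}$ for some $j$. Being symmetric, $\xi_i$ is Gaussian. □

**Proposition 3.2.** *Let $W_n^c=\sum_{j=1}^n(X_j-\bar X)(X_j-\bar X)^\top$. If, for all large $n$, its eigenvalues have the same law as under $N_d(0,\Sigma)$, then $\xi$ is Gaussian.*

**Proof.** Since $\|X_1-X_2\|^2\le2\operatorname{tr}W_n^c$, the vector $\xi$ has a finite covariance matrix $\Sigma'$. By the law of large numbers, $\Sigma'$ and $\Sigma$ have the same eigenvalues.

Let $N\sim N_d(0,I)$ be independent of $\xi$, and let $f$ be the density of $\xi+N$. It is positive and bounded. The identity $\sum_j\|x-X_j\|^2=n\|x-\bar X\|^2+\operatorname{tr}W_n^c$ gives

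$$E[f(\xi+N)^{n-1}]=\int f^n=(2\pi)^{-d(n-1)/2}n^{-d/2}Ee^{-\operatorname{tr}W_n^c/2}.$$

A bounded, strictly positive random variable is determined in law by its moments of all large orders. Therefore $f(\xi+N)$ has the same law as in the Gaussian case. In particular,

$$-E\log f(\xi+N)=\tfrac12\log\det\big(2\pi e(\Sigma+I)\big)=\tfrac12\log\det\big(2\pi e(\Sigma'+I)\big).$$

This says that $f$ has zero Kullback–Leibler divergence from the Gaussian density with the same mean and covariance matrix. Thus $\xi+N$ is Gaussian. Dividing characteristic functions shows that $\xi$ is Gaussian. □

## 4 The spiked covariance model and consequences for eigen-inference

We return to (1.1)–(1.2). Write $T=\operatorname{diag}(\widehat\tau_1,\dots,\widehat\tau_p)$.

### 4.1 Sample size n fixed and data dimension d → ∞

The following theorem answers the question about (1.3). Its first part is a converse of Proposition 4.1 of Bolivar-Cime and Perez-Abreu (2014).

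**Theorem 4.1.** *Let $p\ge2$.*

(i) *Assume* (a), (b) *and $c_1=\dots=c_p$. Suppose that, for one $n>p$, each of $\operatorname{tr}(T)/\tau_1$ and $\det(T)/\tau_1^p$ has the same limit law as for Gaussian data. Then $y$ is standard Gaussian up to sign.*

(ii) *If $c_1>c_p$, there are data satisfying* (a) *and* (b) *whose sample eigenvalues have exactly the same law as for Gaussian data, for every $n$ and $d$, while $y$ is symmetric and*

$$E(y_1^3y_p)=(1-c_p/c_1)^{3/2}>0.$$

**Proof.** (i) By (1.3), the two limits are $\operatorname{tr}W_n(y)/n$ and $\det W_n(y)/n^p$. Apply Theorem 3.1(i).

(ii) For all large $d$ we have $\tau_1>\tau_p$. Apply Theorem 2.2 to this pair of eigenvalues, with $\tau=\tau_1/\tau_p$ and $\beta=\sqrt{\tau-1}$. For the remaining $d$, take Gaussian data. Every score has fourth moment $3$, so (a) holds.

By (2.2) and (2.3), the law of $\eta$ depends continuously on $\tau$. The first $p$ scores therefore converge in law to a vector $y$. In this vector, $(y_1,y_p)$ is distributed as $(U/\sqrt\tau,V)$ with $\tau=c_1/c_p$, and the other coordinates are independent standard normal variables. Since $y$ has a density, (b) holds. The stated moment follows from (2.4). □

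### 4.2 Tests of normality based on sample eigenvalues

By Theorem 2.2, any test based on the sample eigenvalues has the same rejection probability under our examples as under $N_d(0,\Sigma)$, whatever the sample size. We finish by showing that these examples can remain far from Gaussian in the model (1.1).

**Proposition 4.1.** *Let $c_1\ge\dots\ge c_p>0$ be arbitrary. Apply Theorem 2.2 to the pair $(\tau_1,\sigma)$, with $\tau=\tau_1/\sigma$ and $\beta=\sqrt{\tau-1}$. As $d\to\infty$, the two corresponding scores converge jointly in law to the density*

$$(2\pi)^{-1/2}\,|u-v|\,e^{-u^2/2-(u-v)^2/2}\,\mathbf 1\{u(u-v)>0\}.\tag{4.1}$$

*In particular, the total variation distance between the law of one observation and $N_d(0,\Sigma)$ has lower limit at least $1/4$.*

**Proof.** Here $\kappa=\tau\to\infty$ and $\mu=0$, so $h(x)\to1/x$. By (2.2), $P$ converges in law to a standard exponential variable. The conditional law of $\zeta_1$ given $P=s$ is continuous in $s$ and does not depend on $\tau$. Hence $(P,\zeta_1)$ converges in law to a vector with density $e^{-s}\varphi(w-s/w)$, for $s>0$ and $w\in\mathbb R$.

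By (2.3), $\zeta_2=N+\beta P/\zeta_1$ with $N$ an independent standard normal variable. Thus

$$\Big(\frac U{\sqrt\tau},\,V\Big)-\Big(\frac P{\zeta_1},\,\frac P{\zeta_1}-\zeta_1\Big)\longrightarrow0\qquad\text{in probability}.$$

The change of variables $s=u(u-v)$, $w=u-v$ has Jacobian $|u-v|$ and gives (4.1). The closed cone $\{u(u-v)\le0\}$ has probability zero under (4.1) and probability $1/4$ under $N_2(0,I)$. The last assertion follows from the portmanteau theorem. □

**Remark 4.1.** The sample eigenvectors reveal what the eigenvalues miss. In Theorem 2.1, let $\widehat\theta\in(-\pi/2,\pi/2]$ be the signed angle between the first sample and population principal axes. As $n\to\infty$, first order perturbation gives

$$\widehat\tau_1=S_{11}+O_P(n^{-1}),\qquad\widehat\theta=S_{12}/(\tau-1)+O_P(n^{-1}).$$

By (2.4), the Gaussian limits of $\sqrt n(\widehat\tau_1-\tau)$ and $\sqrt n\,\widehat\theta$ have covariance exactly $\beta$. For Gaussian data these limits are independent (Anderson, 1963).
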